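# Unique Transport Schedules on Line Graphs with Departure–Arrival Constraints: A Proof by Sorting and Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the uniqueness theorem of Dong, Johansson and Karlsson for optimal transport along a line graph with prescribed departure and arrival laws and nodal flow-rate limits. Sorting two independent particles shows that every optimal plan is a quantile coupling. Averaging two optimal quantile couplings shows that they coincide. The proof covers any number of nodes and arbitrary departure and arrival laws, atoms included. Sorting also treats a prescribed joint departure–arrival law, with no twist or non-degeneracy condition. In that regime, purity and uniqueness require a hypothesis on the joint law, and we supply one that holds for every absolutely continuous law.

**Keywords:** optimal transport, departure–arrival constraints, flow-rate limits, quantile functions

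## 1 Introduction

When the nodes of a network have limited throughput, a transport plan must specify when mass passes each of them. Stephanovitch, Dong and Georgiou [13] studied optimal transport (OT) through one such node. In [8] they made the crossing time a marginal of the plan, so that the throughput limit becomes a bound on a density. Dong, Johansson and Karlsson [7] carried this model to networks with *departure–arrival* (DA) constraints. Their central result is that the optimal schedule on a line graph is unique [7, Theorems 1 and 2].

Their proof follows that of [8]. It combines the one-dimensional monotone rearrangement theorem, the gluing lemma, the multi-marginal theory of the generalized Monge condition, and a mixture argument for the unknown crossing-time marginals. For a prescribed joint DA law they turn to unequal-dimensional OT, as in [6]. We know of no other proof.

The present work derives everything it needs from the strict convexity of $1/s$ and basic measure theory. We treat both regimes of [7].

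i) *Independent DA constraints.* Theorem 1 proves [7, Theorems 1 and 2] together, with no regularity assumption on the data. We compare a minimizer with two explicit competitors, one obtained by sorting and one by averaging.

ii) *Coupled DA constraints.* The purity and uniqueness statements [7, Proposition 2 and Theorem 4] are false for some joint laws (Remark 3). Theorem 2 proves a corrected version by sorting.

Both devices are classical. Replacing two configurations by their minimum and maximum underlies Aubry's crossing lemma [1] and the rearrangement results of [2, 4, 5, 14]. Lemma 2 is a version of those results, proved directly for our singular cost. Averaging quantile functions is McCann's displacement interpolation [10]. A density bound is written as a slope bound on the quantile function in [11] and [9, Example 2.7]. Closest to our setting is [3, Example 2.1], which does this for one intermediate measure and quadratic cost. Our contribution is to show that these two devices suffice for the scheduling problem.

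Section 2 fixes the notation. Sections 3 and 4 treat the independent and coupled regimes, and Section 5 concludes.

## 2 Setup and background

### 2.1 Transport on a line graph

Consider a path $v_0,\dots,v_N$ with $N\ge2$, edge weights $w_1,\dots,w_N>0$, and flow-rate bounds $r_1,\dots,r_{N-1}>0$. A particle is described by its *timetable* $t=(t_0,\dots,t_N)\in[0,t_f]^{N+1}$, where $t_\ell$ is the time at which it passes $v_\ell$. Its cost is

$$
c(t)=\sum_{\ell=1}^{N}\frac{w_\ell}{t_\ell-t_{\ell-1}}\qquad\text{if } t_0<t_1<\dots<t_N .
$$

Nodes must be visited in order, so we set $c(t)=+\infty$ otherwise. The notations $x\le y$, $x\wedge y$ and $x\vee y$ stand for coordinatewise order, minimum and maximum.

A *plan* is a probability measure $\pi$ on timetables. Its cost is $\langle c,\pi\rangle=\int c\,d\pi$, and its $\ell$-th marginal is $P_\ell(\pi)$. The flow-rate constraints are

$$
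P_\ell(\pi)\le r_\ell\,dt,\qquad 0<\ell<N. \tag{1}
$$

A plan is *admissible* for a problem if it satisfies that problem's constraints. The problem is *feasible* if some admissible plan has finite cost. (Otherwise all admissible plans tie at $+\infty$.)

### 2.2 Quantile functions

Throughout, $U$ is uniform on $[0,1]$. A probability measure on $[0,t_f]$ with distribution function $F$ has the non-decreasing quantile function $Q(u)=\min\{s\in[0,t_f]:F(s)\ge u\}$. It satisfies

$$
Q(u)\le s\iff u\le F(s), \tag{2}
$$

so $Q(U)$ has distribution function $F$. If the measure has no atoms, then $F(Q(u))=u$.

For any non-decreasing $q:[0,1]\to[0,t_f]$ and any $r>0$,

$$
\operatorname{Law}(q(U))\le r\,dt\iff q(u')-q(u)\ge\frac{u'-u}{r}\quad\text{for all }u<u'. \tag{3}
$$

Indeed, the interval $[q(u),q(u')]$ carries mass at least $u'-u$, which gives the forward implication. Conversely, under the slope bound, the preimage of an interval $I$ has diameter at most $r|I|$. The bound on the law therefore holds for intervals, and by covering for all Borel sets.

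## 3 Independent DA constraints: existence and uniqueness

The following is Problem 1′ of [7]. The case $N=2$ is Problem 1 there.

**Problem 1 (Independent DA).** Given probability measures $\mu^0$ and $\mu^N$ on $[0,t_f]$, minimize $\langle c,\pi\rangle$ over plans that satisfy (1), $P_0(\pi)=\mu^0$ and $P_N(\pi)=\mu^N$.

**Proposition 1 (Existence).** *If Problem 1 is feasible, it has a minimizer.*

*Proof.* The plans form a weakly compact set. Each constraint can be tested against non-negative continuous functions, so it is weakly closed. Since $c$ is non-negative and lower semicontinuous, $\pi\mapsto\langle c,\pi\rangle$ is weakly lower semicontinuous and attains its minimum. ∎

### 3.1 Sorting

**Lemma 1 (Sorting).** *Let $x,y$ be timetables of finite cost with $x_\ell\ne y_\ell$ for $0<\ell<N$. Then*

$$
c(x\wedge y)+c(x\vee y)\le c(x)+c(y), \tag{4}
$$

*with equality only if $x\le y$ or $y\le x$.*

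*Proof.* Put $d=y-x$ and consider the edge from $v_{\ell-1}$ to $v_\ell$. If $d_{\ell-1}d_\ell\ge0$, the same two travel times occur on both sides of (4). Otherwise, by symmetry, we may assume $x_{\ell-1}<y_{\ell-1}<y_\ell<x_\ell$. Call the three successive gaps $a,s,b>0$. Sorting replaces the travel times $s$ and $s+a+b$ by $s+a$ and $s+b$, and

$$
\frac1{s+a}+\frac1{s+b}=\frac{2s+a+b}{(s+a)(s+b)}<\frac{2s+a+b}{s(s+a+b)}=\frac1s+\frac1{s+a+b}.
$$

Hence (4) holds, and equality forces $d_{\ell-1}d_\ell\ge0$ for every $\ell$. Since $d_1,\dots,d_{N-1}$ are nonzero, this gives $d\ge0$ or $d\le0$. ∎

**Lemma 2 (Monotonicity).** *If Problem 1 is feasible, every minimizer $\pi$ is the law of $Q(U):=(Q_0(U),\dots,Q_N(U))$, where $Q_\ell$ is the quantile function of $P_\ell(\pi)$.*

*Proof.* Let $X$ and $Y$ be independent with law $\pi$. The plan

$$
\tfrac12\operatorname{Law}(X\wedge Y)+\tfrac12\operatorname{Law}(X\vee Y)
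$$

has the same marginals as $\pi$, because sorting only permutes the two times at each node. It is therefore admissible and costs at least $\langle c,\pi\rangle<\infty$. By (1), the interior marginals have no atoms, so Lemma 1 applies to $X,Y$ almost surely. Thus (4) is almost surely an equality, and $X$ and $Y$ are almost surely comparable.

Fix $t\in[0,t_f]^{N+1}$ and let $A_\ell=\{x:x_\ell\le t_\ell\}$. No point of $A_i\setminus A_j$ is comparable with a point of $A_j\setminus A_i$. By independence, one of these two sets is $\pi$-null. So the sets $A_\ell$ are nested up to null sets, and by (2),

$$
\pi(A_0\cap\dots\cap A_N)=\min_\ell\pi(A_\ell)=\mathbb P\big(Q(U)\le t\big).
$$

Hence $\pi$ and $Q(U)$ have the same joint distribution function. ∎

### 3.2 Averaging

**Theorem 1 (Uniqueness).** *If Problem 1 is feasible, it has exactly one minimizer $\pi$. Moreover, for each interior node $v_k$ there are non-decreasing maps $T_0,\dots,T_N$, with $T_k=\mathrm{Id}$, such that*

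$$
\pi=(T_0,\dots,T_N)_\sharp\,\sigma^k,\qquad \sigma^k:=P_k(\pi)\le r_k\,dt .
$$

*Proof.* A minimizer exists by Proposition 1. By Lemma 2, any two minimizers are the laws of $Q(U)$ and $\tilde Q(U)$ for vectors of quantile functions $Q$ and $\tilde Q$. The DA constraints give $Q_0=\tilde Q_0$ and $Q_N=\tilde Q_N$.

Let $M=(Q+\tilde Q)/2$. Its first and last components are $Q_0$ and $Q_N$, and its interior components inherit the slope bounds (3). So the law of $M(U)$ is admissible. By strict convexity of $1/s$, almost surely

$$
c(M(U))\le\tfrac12\,c(Q(U))+\tfrac12\,c(\tilde Q(U)),
$$

with equality only if $Q(U)$ and $\tilde Q(U)$ have the same travel time on every edge. Optimality forces equality almost surely. The two timetables also have the same departure time, so $Q(U)=\tilde Q(U)$ almost surely. This proves uniqueness.

Finally, let $F_k$ be the distribution function of $\sigma^k$. Since $\sigma^k$ has no atoms, $U=F_k(Q_k(U))$. The maps $T_\ell=Q_\ell\circ F_k$ for $\ell\ne k$ give the stated representation. ∎

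**Remark 1 (Direction of monotonicity).** For $N=2$, the maps $T_0,T_2$ are the maps $T^{\mathcal D},T^{\mathcal A}$ of [7, Theorem 1]. The word "non-increasing" in that statement is a slip. The maps are defined there by matching cumulative masses, which makes them non-decreasing.

**Remark 2 (Averaging versus mixing).** In [7], the crossing-time marginals are identified through the claim that a mixture of two distinct minimizers cannot lie on a graph over the crossing time. This claim needs a further argument when the data have atoms. For $N=2$, $\mu^0=\delta_0$ and $\mu^2=\delta_{t_f}$, *all* admissible plans lie on the same graph. Averaging the timetables avoids this difficulty.

## 4 Coupled DA constraints: purity and uniqueness

Write $z(t)=(t_0,t_N)$ for the DA pair of a timetable. The following is Problem 2′ of [7].

**Problem 2 (Coupled DA).** Given a probability measure $\mu^{0,N}$ on $[0,t_f]^2$, minimize $\langle c,\pi\rangle$ over plans that satisfy (1) and $z_\sharp\pi=\mu^{0,N}$.

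When this problem is feasible, the proof of Proposition 1 gives a minimizer. For $p,p'\in\mathbb R^2$, write $p\prec p'$ if $p$ is strictly smaller than $p'$ in both coordinates.

**Lemma 3 (Monotonicity).** *Suppose that Problem 2 is feasible and that $\pi$ is a minimizer. Let $X,Y$ be independent with law $\pi$. Then, almost surely, $z(X)\prec z(Y)$ implies $X\le Y$.*

*Proof.* Replace $(X,Y)$ by $(X\wedge Y,X\vee Y)$ on the event $E=\{z(X)\prec z(Y)\}$, and leave it unchanged elsewhere. Each particle keeps its DA pair, and the two times at each node are at most exchanged. So the average of the two new laws is admissible. As in Lemma 2, optimality forces equality in (4) almost surely on $E$. Since $X_0<Y_0$ on $E$, Lemma 1 gives $X\le Y$ there. ∎

Call a closed subset of $\mathbb R^2$ *unordered* if it contains no two points $p\prec p'$. Such a set meets the graph of a strictly increasing function at most once. In particular, it is Lebesgue-null, by Fubini's theorem along lines of slope one. The hypothesis below therefore holds for every absolutely continuous law, and for every atomless law carried by a strictly increasing graph.

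**Theorem 2 (Purity and uniqueness).** *Suppose that Problem 2 is feasible and that $\mu^{0,N}$ gives no mass to unordered sets. Then the minimizer is unique. It is also pure: there are Borel maps $T_\ell$ such that $t_\ell=T_\ell(t_0,t_N)$ almost surely, for $0<\ell<N$.*

*Proof.* Let the law of $X$ be any minimizer. Fix an interior index $\ell$ and a rational $s\ge0$. Let $S_s^-$ and $S_s^+$ be the respective supports of the measures

$$
\mathbb P\big(z(X)\in\cdot\,,\ X_\ell\le s\big)\qquad\text{and}\qquad\mathbb P\big(z(X)\in\cdot\,,\ X_\ell>s\big).
$$

Suppose that $p\prec p'$ with $p\in S_s^+$ and $p'\in S_s^-$. The relation $\prec$ persists on small neighborhoods of $p$ and $p'$. For an independent copy $Y$, we then have $z(X)\prec z(Y)$ and $X_\ell>s\ge Y_\ell$ with positive probability. This contradicts Lemma 3.

Hence $S_s^-\cap S_s^+$ is unordered, and so $\mu^{0,N}$-null. It follows that, almost surely, $X_\ell\le s$ if and only if $z(X)\in S_s^-$. Thus $X_\ell=T_\ell(z(X))$ almost surely, for the Borel map

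$$
T_\ell(p)=t_f\wedge\inf\{s\in\mathbb Q_{\ge0}:p\in S_s^-\}.
$$

So every minimizer is pure. Uniqueness follows by the standard argument (see [12]). The equal mixture of two minimizers is a minimizer, so it lies on one graph over the DA pair. Both minimizers lie on that graph and have the same DA law, so they coincide. ∎

**Remark 3 (Some hypothesis on the DA law is needed).** In [7, Proposition 2 and Theorem 4], this conclusion is asserted for every DA law, under non-degeneracy and twist conditions on $c$. Those conditions hold for $N=2$, but the conclusion can fail.

Take $N=2$, $t_f=5$, $w_1=w_2$ and $r_1\ge1$. Let $\mu^{0,2}$ be the law of $(V,5-V)$, where $V$ is any random variable in $[0,1]$. A crossing time uniform on $[2,3]$ shows feasibility. On plans with this DA law, the reflection $t_1\mapsto5-t_1$ preserves both admissibility and cost. A unique, pure minimizer would therefore satisfy $T_1=5-T_1$ almost everywhere. All mass would cross at time $5/2$, contrary to (1). The statement thus fails even for some atomless laws.

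## 5 Conclusion

Under independent DA constraints, sorting shows that optimal particles do not overtake one another. The flow-rate limits then become slope bounds on quantile functions, and averaging gives uniqueness. Under coupled DA constraints, sorting only the particles with ordered DA pairs gives purity and uniqueness whenever the joint law gives no mass to unordered sets. We have not determined whether uniqueness alone persists for the remaining joint laws.
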